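# The Exact Price of Inference Time Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned model often has to obey requirements that are announced only after training. A concurrent verifier enforces them by replacing forbidden outputs. Nishino, Nakamura, and Yasuda showed that this is as good as retraining in the realizable case, and that it can be worse otherwise. This paper determines how much worse it must be, for the best possible learning algorithm. With $K$ labels and best-in-class error $\eta$, the minimax excess error converges to an explicit value $V_K(\eta)$, defined by an expected maximum of exponential random variables. For two labels and $\eta\le 1/2$ it is $\eta(1-\eta)$, and its largest value is $1-H_K/K$, where $H_K$ is the harmonic number. The value is the same for every class of finite dimension that contains all constant rankings, and the usual constrained argmax attains it. In structured prediction with Hamming loss and long outputs, the constrained argmax is no longer optimal. Its price is $\min\{2\eta,1\}$, while the best verifier pays $2\eta-K\eta^2/(K-1)$.

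## 1 Introduction

The rules that a deployed model must follow are often unknown when it is trained. A simple way to enforce them is to attach a *concurrent verifier* (CV) [13], which selects an output that the rules permit for the current input. Using a CV only after training is called *inference time verification* (ITV). The alternative, *learning time verification* (LTV), trains with the requirement $c$ in place. It competes with the best member of $\mathcal H_c$, the hypothesis class $\mathcal H$ as modified by the verifier.

Nishino et al. [13] proved that ITV also competes with $\mathcal H_c$ when some hypothesis in $\mathcal H$ has zero error. Their argument extends at once: if the best error in $\mathcal H$ is $\eta$, then ITV loses at most $\eta$ plus an estimation term. They also gave an example in which one nearly optimal hypothesis becomes suboptimal after verification. That example does not constrain an algorithm that randomizes, leaves $\mathcal H$, or supplies its own rule for repairing outputs. It therefore leaves open how far the positive result can be improved.

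We answer this question exactly. Call the smallest worst-case excess error over $\mathcal H_c$, in the limit of many examples, the *price* of ITV. We consider the usual *argmax* verifier, which returns the feasible label of highest score, and general *local* verifiers, which apply any rule to the input and its feasible set. For $0<\eta\le 1-1/K$ the prices are as follows.

| Task | Argmax verifiers | Local verifiers |
|---|---|---|
| $K$ labels, 0-1 loss | $V_K(\eta)$ | $V_K(\eta)$ |
| Outputs in $[K]^l$, Hamming loss, $l\to\infty$ | $\min\{2\eta,1\}$ | $2\eta-\frac{K}{K-1}\eta^2$ |

Here, with independent mean-one exponential variables $\xi_1,\dots,\xi_K$,
$$
V_K(\eta)=1-\mathbb E\max\Big\{(1-\eta)\xi_1,\ \tfrac{\eta}{K-1}\xi_2,\ \dots,\ \tfrac{\eta}{K-1}\xi_K\Big\}.
$$

This paper makes three contributions. a) We construct requirements under which, on unseen inputs, every model is exactly as accurate as a uniform guess among the feasible labels, although a member of $\mathcal H_c$ makes no errors. This gives the lower bound $V_K(\eta)$ at every sample size. b) We give an algorithm that attains $V_K(\eta)$ for all requirements simultaneously, which strictly improves on $\eta$. We also show that an argmax model must give up some unconstrained accuracy to achieve any such improvement. c) We determine both limiting prices for structured prediction and show that they differ.

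### 1.1 Consequences for Uses of a Concurrent Verifier

**Pre-trained models:** No amount of training data gives a distribution-free guarantee that ITV matches retraining. This holds even if the labels are noiseless and the requirement never rejects a correct label.

**Choice of training objective:** Every agnostic PAC learner followed by the argmax verifier pays the full $\eta$ in the worst case, whichever loss it optimizes.

**Constrained decoding:** For long binary outputs and $\eta=1/2$, every argmax decoder can be forced to err on almost all positions while a member of $\mathcal H_c$ is perfect. A better verifier keeps the excess error to $1/2$.

## 2 Related Work

The closest results are Theorems 5.1 and 5.2 of Nishino et al. [13], described above. The same authors later identified loss functions, including softmax cross-entropy, that preserve relative generalization error under inference time constraints [14]. Our multi-class lower bound concerns the 0-1 error relative to $\mathcal H_c$ and holds for any training loss. Wang et al. [18] characterize when constrained inference improves a given model, and compare its use during and after training. Kim [12] proves advantages of constraint-aware training in model size and data efficiency. To our knowledge, none of these works determines a minimax value for unknown requirements.

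Omnipredictors [8] are models that can be post-processed for many tasks, and Hu et al. [11] extend them to group constraints. Their guarantees cover a family of tasks fixed in advance. Like [13], we allow every input-output requirement. Van Ommen et al. [17] study a game in which an adversary reveals a set containing the true outcome. Our adversary has the further obligation that one ranking, chosen independently of the outcome, must recover the outcome from the set.

Several of our tools are borrowed. Random labeling is the usual no-free-lunch argument [16]. Playing best responses against exponential weights follows Freund and Schapire [7]. Related ways to remove prediction-time randomness appear in [4, 15]. The telescoping identity in Lemma 5.3 has the form of the weighted potential of Hart and Mas-Colell [9]. The expression $2\eta-K\eta^2/(K-1)$ is the nearest neighbor bound of Cover and Hart [5], and our upper bound for local verifiers uses their inequality.

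## 3 Preliminaries

The input domain $\mathcal X$ is an infinite Borel subset of $\mathbb R$. Up to Borel isomorphism, this covers $\mathbb R^k$ and all countably infinite sets. The label set $\mathcal Y$ is finite, and the loss is $\mathsf L:\mathcal Y\times\mathcal Y\to[0,1]$ with $\mathsf L(y,y)=0$. Training data $S$ consist of $m$ i.i.d. examples from a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$. Functions are Borel, and hypothesis classes satisfy the usual measurability conditions of VC theory. We write $[K]=\{1,\dots,K\}$, with $K\ge2$, and $H_k=\sum_{j=1}^k1/j$.

**Rankings:** A ranking $\sigma$ is a linear order $\succ_\sigma$ on $\mathcal Y$. For nonempty $C\subseteq\mathcal Y$, let $\sigma(C)$ be the highest element of $C$. A hypothesis is a scoring function $h:\mathcal X\times\mathcal Y\to\mathbb R$. With ties broken in a fixed order, it gives a ranking $h_x$ at each $x$. We set
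$$
L_{\mathcal D}(h)=\mathbb E\,\mathsf L(h_x(\mathcal Y),y),\qquad \operatorname{opt}(\mathcal D)=\inf_{h\in\mathcal H}L_{\mathcal D}(h).
$$
We call $\tau$ a *constant ranking of $\mathcal H$* if some $h\in\mathcal H$ has $h_x=\tau$ for all $x$.

**Pairwise dimension:** This is the VC dimension of the class
$$
\{(x,y,y')\mapsto\mathbf 1[y\succ_{h_x}y']:h\in\mathcal H\}.
$$
For example, finite-dimensional linear models with a bias for each label have finite pairwise dimension and contain all constant rankings.

## 4 Concurrent Verifiers and Their Price

A requirement is a function $c:\mathcal X\times\mathcal Y\to\{0,1\}$ whose feasible sets $C_x=\{y:c(x,y)=1\}$ are nonempty. The score-based verifier of [13] turns $h$ into the predictor $h_c(x)=h_x(C_x)$, and $\mathcal H_c=\{h_c:h\in\mathcal H\}$.

More generally, a *local model* $g$ assigns an element $g_x(C)\in C$ to every input $x$ and nonempty set $C$. Under $c$, it predicts $g_c(x)=g_x(C_x)$. This covers fixed fallback labels and every repair procedure that queries $c$ only at the current input. An *argmax model* is a local model in which each $g_x$ is a ranking. It need not belong to $\mathcal H$. Writing $L_{\mathcal D}(g_c)=\mathbb E\,\mathsf L(g_c(x),y)$, the excess error is
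$$
\mathcal E(g;\mathcal D,c)=L_{\mathcal D}(g_c)-\inf_{h\in\mathcal H}L_{\mathcal D}(h_c).
$$

**Definition 4.1 (Price of ITV).** Let
$$
P^{\rm loc}_m(\eta)=\inf_A\ \sup_{\mathcal D:\,\operatorname{opt}(\mathcal D)\le\eta}\ \sup_c\ \mathbb E\,\mathcal E(A(S);\mathcal D,c),
$$
where $A$ ranges over randomized algorithms that return local models. Define $P^{\rm arg}_m(\eta)$ in the same way for argmax models. Both are nonincreasing in $m$, and their limits are $P^{\rm loc}(\eta)\le P^{\rm arg}(\eta)$.

Verifiers that randomize at inference time are included, since drawing their coins during training leaves the expected error unchanged.

## 5 Multi-class Classification

In this section $\mathcal Y=[K]$ and $\mathsf L$ is the 0-1 loss. If some $h_c$ is correct on an example, then its label is feasible, so $\hat h_c$ is correct there whenever $\hat h$ is. Hence $\mathcal E(\hat h;\mathcal D,c)\le L_{\mathcal D}(\hat h)$ for every $\hat h$. This is the argument of [13], and it bounds the price by $\eta$ for classes of finite pairwise dimension.

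Let $\xi_1,\dots,\xi_K$ be independent exponential variables of mean one. For a distribution $p$ on $[K]$ and $t,\eta\in[0,1]$, define
$$
\Phi(p)=\mathbb E\max_j p_j\xi_j,\qquad p^t=\Big(1-t,\tfrac t{K-1},\dots,\tfrac t{K-1}\Big),\qquad V_K(\eta)=1-\Phi\big(p^{\min\{\eta,\,1-1/K\}}\big).
$$

**Theorem 5.1.** *Suppose that $\mathcal H$ contains all constant rankings. For every $m$ and every $\eta\in(0,1]$,*
$$
P^{\rm loc}_m(\eta)\ge V_K(\eta).
$$
*This holds even if the supremum is restricted to instances in which the label is a function of the input and $L_{\mathcal D}(h_c)=0$ for some $h\in\mathcal H$.*

Appendix B contains the proof. On these instances the requirement always accepts the true label, and LTV faces a realizable problem. The next theorem shows that no larger lower bound is possible.

**Theorem 5.2.** *Suppose that $\mathcal H$ has pairwise dimension at most $d$, where $d\ge1$. Let $m\ge3$ and $\Lambda=d\ln(mK^2)$. There are algorithms $A$ and $A'$ that return argmax models and satisfy, for every $\mathcal D$,*
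$$
\sup_c\ \mathbb E\,\mathcal E(A(S);\mathcal D,c)\le V_K(\operatorname{opt}(\mathcal D))+O\big(\sqrt{\Lambda/m}\big),
$$
$$
\mathbb E\,\sup_c\ \mathcal E(A'(S);\mathcal D,c)\le V_K(\operatorname{opt}(\mathcal D))+O\big(\sqrt\Lambda\,m^{-1/4}\big).
$$
*The implied constants are absolute.*

The proof is in Appendix C. Neither algorithm needs to know $\operatorname{opt}(\mathcal D)$. In the second bound, the output is one deterministic scoring function, and the requirement may be chosen after inspecting it.

For every class that meets the assumptions of both theorems, we obtain
$$
P^{\rm loc}(\eta)=P^{\rm arg}(\eta)=V_K(\eta).
$$
For $0<\eta\le1-1/K$, put $a=1-\eta$ and $b=\eta/(K-1)$. Appendix A shows that
$$
V_K(\eta)=1-bH_{K-1}-a\prod_{j=1}^{K-1}\frac{aj}{aj+b},\qquad 0<\eta-V_K(\eta)\le\frac{b^2H_{K-1}^2}{a}.\tag{1}
$$
In particular, $V_2(\eta)=\eta(1-\eta)$ and $V_K(1-1/K)=1-H_K/K$. The bound $\eta$ can always be improved, but for fixed $\eta<1$ the improvement is only $O(\log^2K/K^2)$.

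Both theorems come from one game on rankings. Let $\varphi(\sigma,\tau,y)=1$ if some label is above $y$ in $\sigma$ and below $y$ in $\tau$, and let it be $0$ otherwise. If $\tau(C)=y\ne\sigma(C)$, then $\sigma(C)$ is such a label. Therefore, for every nonempty $C$,
$$
\mathbf 1[\sigma(C)\ne y]-\mathbf 1[\tau(C)\ne y]\le\varphi(\sigma,\tau,y).\tag{2}
$$

**Lemma 5.3.** *Let $T_j=p_j\xi_j$, and let $y\sim p$ be independent of $(T_j)$.*

*(i) Suppose that $p$ has full support, and let $C=\{j:T_j\ge T_y\}$. Given $C$, the label $y$ is uniform on $C$. Every map $v$ with $v(B)\in B$ for all nonempty $B$ satisfies $\mathbb P[v(C)=y]=\Phi(p)$.*

*(ii) For any $p$, let $\sigma$ rank larger values of $T_j$ higher. Every fixed ranking $\tau$ satisfies $\mathbb E\,\varphi(\sigma,\tau,y)=1-\Phi(p)$.*

Appendix A proves the lemma. In (i), the ranking that places *smaller* values of $T_j$ higher always recovers $y$ from $C$. Thus the adversary's optimal ranking has the law of the learner's ranking reversed. The learner's rule differs from softmax sampling, which ranks by $p_j/\xi_j$.

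This rule sometimes puts an unlikely label first. The following theorem shows that some loss of unconstrained accuracy is necessary.

**Theorem 5.4.** *Suppose that $\mathcal H$ contains all constant rankings and $0<\eta<1-1/K$. Let $A$ return argmax models and satisfy $\mathbb E\,L_{\mathcal D}(A(S))\le\operatorname{opt}(\mathcal D)+\alpha$ for all $\mathcal D$. Then*
$$
\sup_{\mathcal D:\,\operatorname{opt}(\mathcal D)\le\eta}\ \sup_c\ \mathbb E\,\mathcal E(A(S);\mathcal D,c)\ \ge\ \eta\Big(1-\frac{\alpha}{1-K\eta/(K-1)}\Big).
$$

The proof is in Appendix D. An agnostic PAC learner has $\alpha\to0$ as $m\to\infty$, so the bound $\eta$ is exact for all such learners.

**Running time analysis:** The algorithms of Theorem 5.2 never query $c$ during training, and they use at most $K$ queries per prediction. They enumerate a finite cover of $\mathcal H$ and solve linear systems of inequalities in $K!$ variables. We make no claim of computational efficiency.

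## 6 Structured Prediction

Now let $\mathcal Y=[K]^l$ and $\mathsf L(y,z)=\frac1l\sum_i\mathbf 1[y_i\ne z_i]$. For each $l$, take any class of finite pairwise dimension that contains all scores $h(x,y)=\sum_iw_{i,y_i}$ with $w\in\mathbb R^{l\times K}$. Linear factor graph models with a bias for each position and symbol are examples. We fix $K$ and $\eta\in(0,1-1/K]$.

### 6.1 Argmax Verifiers

**Theorem 6.1.** *For every $l$, $P^{\rm arg}(\eta)\le\min\{2\eta,1\}$. Moreover, $P^{\rm arg}(\eta)\to\min\{2\eta,1\}$ as $l\to\infty$.*

Appendix E contains the proof. The upper bound ranks outputs by their distance from the prediction of an accurate hypothesis. The lower bound applies to arbitrary scores on $[K]^l$, with or without a factored form. Its requirement admits the true output together with many distant ones, and no ranking can place the true output first often.

### 6.2 Local Verifiers

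Let $\Gamma(t)=2t-\frac K{K-1}t^2$.

**Theorem 6.2.** *For every $l$, $P^{\rm loc}(\eta)\le\Gamma(\eta)$. Moreover, $P^{\rm loc}(\eta)\to\Gamma(\eta)$ as $l\to\infty$.*

The proof is in Appendix F. Since $\Gamma(\eta)<\min\{2\eta,1\}$, masking infeasible outputs and maximizing a score is strictly suboptimal for long outputs. The better verifier needs only an unconstrained prediction, the feasible set, and $\eta$, although its computation may be exponential in $l$. Both lower bounds in this section hold at every sample size, on instances where a member of $\mathcal H_c$ has zero error.

## 7 Conclusion

We determined how far the guarantee for inference time verification can be improved outside the realizable case. The optimal excess error in multi-class classification is $V_K(\eta)$, and an argmax verifier attains it. For long structured outputs, argmax and local verifiers have different prices, and we found both.

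These are distribution-free results. The hard instances depend on the sample size, and their requirements may have long descriptions. The lower bounds also assume that the verifier queries the requirement only at the current input. A system that can query it at the stored training inputs can carry out LTV.

## A Proof of Lemma 5.3 and Properties of $V_K$

*Proof of (i).* For $j\in B\subseteq[K]$, integrating over the value of $T_j$ gives
$$
\begin{aligned}
\mathbb P[y=j,\ C=B]&=p_j\int_0^\infty\frac{e^{-s/p_j}}{p_j}\prod_{i\in B\setminus\{j\}}e^{-s/p_i}\prod_{i\notin B}(1-e^{-s/p_i})\,ds\\
&=\int_0^\infty\mathbb P\big[\{i:T_i>s\}=B\big]\,ds .
\end{aligned}
$$
This does not depend on $j$, which proves uniformity. Set $j=v(B)$ and sum over nonempty $B$. The result is $\int_0^\infty\mathbb P[\max_iT_i>s]\,ds=\Phi(p)$. ∎

*Proof of (ii).* Let $\Psi(B)=\mathbb E\max_{i\in B}T_i$, where an empty maximum is $0$. For $j\in B$ with $p_j>0$, put $M=\max_{i\in B\setminus\{j\}}T_i$. Then
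$$
\Psi(B)-\Psi(B\setminus\{j\})=\mathbb E(T_j-M)_+=p_j\,\mathbb E\,e^{-M/p_j}=p_j\,\mathbb P[\sigma(B)=j].
$$
If $p_j=0$, the first and last expressions are both zero. Let $B_j=\{i:i\preceq_\tau j\}$. We have $\varphi(\sigma,\tau,j)=0$ exactly when $\sigma(B_j)=j$. Hence
$$
1-\mathbb E\,\varphi(\sigma,\tau,y)=\sum_j\big(\Psi(B_j)-\Psi(B_j\setminus\{j\})\big).
$$
The sum telescopes along $\tau$ to $\Psi([K])=\Phi(p)$. ∎

**Lemma A.1.** *The function $V_K$ is continuous, concave, and nondecreasing. It has a supergradient in $[0,1]$ at every point. For every $p$ and $j$, we have $1-\Phi(p)\le V_K(1-p_j)$.*

*Proof.* The function $\Phi$ is continuous, convex, and invariant under permutations. So $t\mapsto1-\Phi(p^t)$ is concave and is largest at $t=1-1/K$, where $p^t$ is uniform. It follows that $V_K$ is continuous, concave, nondecreasing, and at least $1-\Phi(p^t)$ at every $t$.

Since $\Phi(p^t)\ge1-t$, we have $V_K(t)\le t$. Together with $V_K(0)=0$, this gives the claim about supergradients. Finally, averaging $p$ over the permutations that fix $j$ gives $\Phi(p)\ge\Phi(p^{1-p_j})$. ∎

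*Proof of (1).* Let $M=\max_{j\ge2}\xi_j$ and $s=b/a$. Conditioning on $M$ gives
$$
\Phi(p^\eta)=b\,\mathbb EM+a\,\mathbb Ee^{-sM}.
$$
By memorylessness, $M$ has the law of $\sum_{j=1}^{K-1}\xi_j/j$. Therefore $\mathbb EM=H_{K-1}$, $\mathbb Ee^{-sM}=\prod_{j<K}j/(j+s)$, and $\mathbb EM^2\le2H_{K-1}^2$. The formula follows. Also,
$$
\eta-V_K(\eta)=a\,\mathbb E[e^{-sM}-1+sM].
$$
The inequalities follow from $0<e^{-u}-1+u\le u^2/2$ for $u>0$. ∎

## B Proof of Theorem 5.1

We first give a reduction that also applies to the Hamming loss. Call a random triple $(\tau,y,C)$ *admissible* if:

1. $\tau$ is a constant ranking of $\mathcal H$ and $\tau(C)=y$, almost surely;
2. $y$ is independent of $\tau$;
3. some constant ranking of $\mathcal H$ has a top label $y_0$ with $\mathbb E\,\mathsf L(y_0,y)<\eta$.

**Lemma B.1.** *For an admissible triple and every $m$,*
$$
P_m^{\rm loc}(\eta)\ge\min_v\mathbb E\,\mathsf L(v(C),y),\qquad P_m^{\rm arg}(\eta)\ge\min_\sigma\mathbb E\,\mathsf L(\sigma(C),y),
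$$
*where $v$ ranges over maps with $v(B)\in B$ and $\sigma$ ranges over rankings. The bounds hold on instances with deterministic labels and a zero-error member of $\mathcal H_c$.*

*Proof.* Fix an algorithm, and let $\beta$ be the corresponding minimum. Choose $n>m$ distinct inputs. Draw $\tau$ once. Given $\tau$, draw a pair $(f(x),C_x)$ independently for each chosen input, from the conditional law of $(y,C)$. Permit all labels at other inputs. Let $\mathcal D$ be uniform on the $n$ pairs $(x,f(x))$.

By condition 1, the hypothesis with constant ranking $\tau$ has zero error after verification. The excess error of a model therefore equals its error.

Condition on the training inputs and on a test input $x$ that is not among them. By condition 2, the training labels are independent of $\tau$. Given $\tau$, they are also independent of $(f(x),C_x)$. Thus $(f(x),C_x)$ has the law of $(y,C)$ and is independent of the learned model. The expected loss at $x$ is at least $\beta$. The test input is unseen with probability at least $1-m/n$, so the error averaged over instances is at least $(1-m/n)\beta$.

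Let $\delta_n=\mathbb P[\operatorname{opt}(\mathcal D)>\eta]$. The labels $f(x)$ are i.i.d., so condition 3 and the law of large numbers give $\delta_n\to0$. Losses are at most one. Hence, for large $n$, some instance with $\operatorname{opt}(\mathcal D)\le\eta$ has expected excess error at least $(1-m/n)\beta-\delta_n$. Let $n\to\infty$. ∎

*Proof of Theorem 5.1.* Take $0<t<\min\{\eta,1-1/K\}$. Let $(y,C)$ be as in Lemma 5.3(i) with $p=p^t$, and let $\tau$ rank smaller values of $T_j$ higher. This triple is admissible with $y_0=1$. Lemmas B.1 and 5.3(i) give $P_m^{\rm loc}(\eta)\ge1-\Phi(p^t)$. Let $t$ increase to $\min\{\eta,1-1/K\}$. ∎

## C Proof of Theorem 5.2

We use the following standard facts.

- **Uniform convergence** [16]. If a class of $[0,1]$-valued functions has at most $k$ restrictions to any $n$ points, then the expected supremum of the absolute difference between its empirical and true means is $O(\sqrt{\ln(2k)/n})$.
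- **Exponential weights** [2]. Consider $n$ rounds, at most $e^\Lambda$ experts, and gains in $[0,1]$. Exponential weights with rate $\sqrt{8\Lambda/n}$ has total gain within $\sqrt{n\Lambda/2}$ of that of the best expert.
- **Maximal inequality** [1, 10]. Suppose each of at most $e^\Lambda$ variables is a sum of martingale differences whose conditional ranges have lengths at most $b_1,b_2,\dots$. Then their expected maximum is at most $\sqrt{\Lambda\sum_ib_i^2/2}$.

**Lemma C.1.** *Let $R$ be affine with $R\ge V_K$ on $[0,1]$. For every label $j$ and every distribution $\nu$ on rankings, there is a distribution $Q(\nu,j)$ on rankings such that*
$$
\mathbb E_{\sigma\sim Q(\nu,j)}\mathbb E_{\tau\sim\nu}\,\varphi(\sigma,\tau,y)\le R(\mathbf 1[y\ne j])\qquad\text{for all }y\in[K].
$$

*Proof.* By the minimax theorem, it suffices to satisfy the inequality on average over $y\sim p$, separately for each $p$. For the random ranking of Lemma 5.3(ii), the average left side is
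$$
1-\Phi(p)\le V_K(1-p_j)\le R(1-p_j)=\mathbb E_{y\sim p}R(\mathbf 1[y\ne j]).\qquad∎
$$

We take the solution of least Euclidean norm, which makes $Q$ measurable. Split $S$ into parts $S_1,S_2,S_3$ of size $n=\lfloor m/3\rfloor$, and put $\epsilon=\sqrt{\Lambda/m}$.

**Step 1: a finite cover.** By Sauer's lemma, $\mathcal H$ has at most $(nK^2+1)^d\le e^\Lambda$ ranking patterns on any $n$ inputs. Let $\mathcal N\subseteq\mathcal H$ contain one representative of each pattern on $S_1$, and write $h'$ for the representative of $h$. Set
$$
\Delta=\sup_{h\in\mathcal H}\mathbb P_x[h_x\ne h'_x].
$$
The disagreement indicators of pairs of hypotheses have at most $e^{2\Lambda}$ restrictions. Uniform convergence therefore gives $\mathbb E\Delta=O(\epsilon)$.

Let $\hat h$ minimize the error on $S_1$, and let $\hat\eta$ be that error. Take a supergradient $\lambda\in[0,1]$ of $V_K$ at $\hat\eta$, and set $R(t)=V_K(\hat\eta)+\lambda(t-\hat\eta)$. Then $R\ge V_K$. Since $\mathbb E\hat\eta\le\operatorname{opt}(\mathcal D)$, Jensen's inequality and uniform convergence give
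$$
\mathbb E\,R(L_{\mathcal D}(\hat h))\le\mathbb EV_K(\hat\eta)+\mathbb E|L_{\mathcal D}(\hat h)-\hat\eta|\le V_K(\operatorname{opt}(\mathcal D))+O(\epsilon).\tag{3}
$$

**Step 2: a distribution over rankings.** Run exponential weights on $\mathcal N$ along $S_2=((x_t,y_t))_{t\le n}$. Let $u_t$ be its distribution before round $t$, and let $\nu_t(x)$ be the law of $h_x$ for $h\sim u_t$. Define
$$
G_t(x)=Q\big(\nu_t(x),\hat h_x([K])\big),\qquad r_t(h)=\mathbb E_{\sigma\sim G_t(x_t)}\varphi(\sigma,h_{x_t},y_t),
$$
and give expert $h$ the gain $r_t(h)$. Lemma C.1 bounds the $u_t$-average of these gains. Therefore
$$
\max_{h\in\mathcal N}\frac1n\sum_tr_t(h)\le\frac1n\sum_tR\big(\mathbf 1[y_t\ne\hat h_{x_t}([K])]\big)+\sqrt{\frac\Lambda{2n}}.\tag{4}
$$

As in the usual online-to-batch conversion [3], let $G=\frac1n\sum_tG_t$, and set
$$
F(h)=\mathbb E_{(x,y)\sim\mathcal D}\mathbb E_{\sigma\sim G(x)}\varphi(\sigma,h_x,y).
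$$
The map $G_t$ depends only on $S_1$ and the earlier rounds. Thus, for $h\in\mathcal N$, $F(h)$ is the average over $t$ of the conditional expectation of $r_t(h)$ given that history. Apply the maximal inequality, conditionally on $S_1$, to the variables $F(h)-\frac1n\sum_tr_t(h)$. With (3) and (4), this gives
$$
\mathbb E\max_{h\in\mathcal N}F(h)\le V_K(\operatorname{opt}(\mathcal D))+O(\epsilon).\tag{5}
$$

**Step 3: algorithm $A$.** List the rankings in a fixed order, and let $\sigma(x,\cdot)$ be the quantile function of $G(x)$. Draw $U$ uniformly from $[0,1]$, and return $g_x=\sigma(x,U)$. For fixed $c$ and any $h\in\mathcal H$, inequality (2) gives
$$
\mathbb E_UL_{\mathcal D}(g_c)-L_{\mathcal D}(h_c)\le F(h)\le F(h')+\Delta.
$$
Take the supremum over $h$, then expectations, and apply (5). This proves the first bound.

**Step 4: algorithm $A'$.** The inputs of $S_3$ divide $\mathbb R$ into finitely many cells, namely the sample points and the open intervals that remain. Let $\widehat{\mathcal D}$ be the empirical distribution of $S_3$. Call a sample point *heavy* if its empirical mass exceeds $n^{-1/2}$, and call all other cells *light*. There are at most $\sqrt n$ heavy points.

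At a heavy point $x$, let $g_x$ rank the labels by $\widehat{\mathcal D}(x,y)$. On each light cell $J$, let $g_x=\sigma(x,U_J)$, with independent uniform variables $U_J$.

Fix any $c$ and $h$. At a heavy point, $g_c$ maximizes the empirical frequency among feasible labels. By Cauchy–Schwarz, heavy points therefore contribute to $L_{\mathcal D}(g_c)-L_{\mathcal D}(h_c)$ at most
$$
2\sum_{x\text{ heavy}}\max_y|\mathcal D(x,y)-\widehat{\mathcal D}(x,y)|\le2n^{1/4}\sqrt W,\qquad W=\sum_{z\in\mathcal X\times\mathcal Y}\big(\mathcal D(\{z\})-\widehat{\mathcal D}(\{z\})\big)^2 .
$$
An atom of mass $q$ contributes at most $q/n$ to $\mathbb EW$. A sampled non-atom almost surely occurs once and contributes $1/n^2$. Hence $\mathbb EW\le1/n$.

By (2), light cells contribute at most $Z(h')+\Delta$, where
$$
Z(h')=\sum_{J\text{ light}}\mathbb E_{(x,y)\sim\mathcal D}\big[\mathbf 1[x\in J]\,\varphi(\sigma(x,U_J),h'_x,y)\big].
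$$
Given $S$, the summands are independent and lie in $[0,\mathbb P[x\in J]]$. The mean of their sum is at most $F(h')$.

Let $\omega$ be the largest true mass of a light cell, so that $\sum_{J\text{ light}}\mathbb P[x\in J]^2\le\omega$. The Dvoretzky–Kiefer–Wolfowitz inequality [6] bounds the expected uniform deviation of empirical from true masses of intervals by $O(n^{-1/2})$. Thus $\mathbb E\omega=O(n^{-1/2})$, and the maximal inequality gives
$$
\mathbb E\max_{h'\in\mathcal N}\big(Z(h')-F(h')\big)\le\mathbb E\sqrt{\Lambda\omega/2}=O\big(\sqrt\Lambda\,n^{-1/4}\big).
$$
We have shown that
$$
\sup_c\mathcal E(g;\mathcal D,c)\le\max_{h'\in\mathcal N}Z(h')+\Delta+2n^{1/4}\sqrt W .
$$
Taking expectations and applying (5) proves the second bound. ∎

## D Proof of Theorem 5.4

Take $0<t<\eta$ and $y\sim p^t$. Let $C=\{1,y\}$, and let $\tau$ be a fixed ranking that puts label $1$ last. This triple is admissible. Use the random instance on $n$ inputs from Lemma B.1.

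Let $s\ge1-m/n$ be the probability that the test input is unseen. Let $q$ be the probability that it is unseen and the learned ranking there does not put $1$ first. Put $\kappa=1-Kt/(K-1)>0$.

On an unseen input, predicting $1$ has error $t$, and predicting any other label has error $t+\kappa$. The average of $\operatorname{opt}(\mathcal D)$ over instances is at most $t$. The assumption on $A$ therefore gives $st+\kappa q\le t+\alpha$, so $q\le(\alpha+m/n)/\kappa$.

Label $1$ is always feasible, so a ranking that puts it first still predicts it after verification. The average verified error is thus at least $t(s-q)$. Discard the instances with $\operatorname{opt}(\mathcal D)>\eta$ as in Lemma B.1. Then let $n\to\infty$ and $t\to\eta$. ∎

## E Proof of Theorem 6.1

**Upper bound.** By Sauer's lemma and uniform convergence, an empirical risk minimizer $\hat h$ satisfies $\mathbb EL_{\mathcal D}(\hat h)\le\operatorname{opt}(\mathcal D)+o(1)$ as $m\to\infty$, uniformly in $\mathcal D$. At input $x$, let $a=\hat h_x(\mathcal Y)$, and give each output $z$ the score $-\mathsf L(z,a)$. If $z'$ is the selected feasible output and $z$ is any feasible output, then
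$$
\mathsf L(z',y)\le\mathsf L(z',a)+\mathsf L(a,y)\le\mathsf L(z,a)+\mathsf L(a,y)\le\mathsf L(z,y)+2\mathsf L(a,y).
$$
The excess error is at most $2L_{\mathcal D}(\hat h)$, and it is also at most $1$.

**Lower bound.** Fix $0<t<\eta$. Let $p=p^t$, $\mu=p^{\otimes l}$, and $r=\min\{2t,1\}$. Note that $1-\sum_jp_j^2=\Gamma(t)$. With $e_j$ the $j$-th unit vector of $\mathbb R^K$, define
$$
\psi(z)=\frac{(e_{z_i}-p)_{i\le l}}{\sqrt{l\,\Gamma(t)}},\qquad h_w(z)=\langle w,\psi(z)\rangle,\qquad w\sim N(0,I_{lK}).
$$
Each $h_w$ is an additive score, so it belongs to $\mathcal H$. Almost surely it has no ties.

**Lemma E.1.** *Fix $N$, and let $z_1,\dots,z_N\sim\mu$ be independent of each other and of $w$. As $l\to\infty$, the total variation distance between the law of $((z_j)_j,(h_w(z_j))_j)$ and $\mu^{\otimes N}\otimes N(0,I_N)$ tends to zero.*

*Proof.* Given the $z_j$, the scores are centered Gaussian with covariance $(\langle\psi(z_i),\psi(z_j)\rangle)_{i,j}$. By the law of large numbers, this matrix tends to $I_N$ in probability. By Scheffé's lemma, the total variation distance between $N(0,\Sigma)$ and $N(0,I_N)$ is continuous at $\Sigma=I_N$. Bounded convergence completes the proof. ∎

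**Lemma E.2.** *If $\mu(B),\mu(B')\ge\beta>0$, then some $z\in B$ and $z'\in B'$ satisfy $\mathsf L(z,z')\ge r-\sqrt{2\ln(1/\beta)/l}$.*

*Proof.* Divide a circle of length one into arcs of lengths $p_j$. Independently for each $i$, let $u_i$ and $u'_i$ be the labels of a uniform point and its antipode. Then $u,u'\sim\mu$, and
$$
\mathbb P[u_i=u'_i]=\sum_j(2p_j-1)_+=(1-2t)_+ .
$$
So $\mathbb E\,\mathsf L(u,u')=r$.

The distance $\mathsf L(u,B)$ from $u$ to $B$ changes by at most $1/l$ when one coordinate changes. McDiarmid's inequality [1] gives
$$
\beta\le\mathbb P[\mathsf L(u,B)=0]\le\exp\big(-2l(\mathbb E\,\mathsf L(u,B))^2\big).
$$
Thus $\mathbb E\,\mathsf L(u,B)\le\sqrt{\ln(1/\beta)/(2l)}$, and the same holds for $u'$ and $B'$. Now take expectations in
$$
\mathsf L(u,u')\le\mathsf L(u,B)+\max_{z\in B,\,z'\in B'}\mathsf L(z,z')+\mathsf L(u',B').\qquad∎
$$

Fix $\gamma\in(0,r)$ and an integer $N\ge2$. Let $y\sim\mu$ be independent of $w$, let $\tau$ be the ranking of $h_w$, and set
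$$
C(y,w)=\{y\}\cup\{z:h_w(z)<h_w(y),\ \mathsf L(z,y)\ge r-\gamma\}.
$$
This triple is admissible with $y_0=(1,\dots,1)$. For a fixed ranking $\sigma$, let $\mathcal W=\{y:\sigma(C(y,w))=y\}$. The expected loss of $\sigma$ is at least $(r-\gamma)(1-\mathbb E_w\mu(\mathcal W))$. We bound $\mathbb E_w\mu(\mathcal W)$ for all $l$ above a threshold that does not depend on $\sigma$.

Arrange $\mathcal Y$ in an $N\times N$ grid. The row of $y$ is $\lceil N\mu\{z:z\preceq_\sigma y\}\rceil$. Each row has mass at most $1/N+(1-t)^l$, which is at most $2/N$ for large $l$. For the columns, divide $\mathbb R$ from left to right into $N$ intervals of equal standard normal probability. The column of $y$ is the index of the interval that contains $h_w(y)$.

Let $X_{ij}$ be the mass of cell $(i,j)$. Then $\mathbb E_w\sum_{i,j}X_{ij}^2$ is the probability that two independent samples share a cell. Lemma E.1 for two samples bounds it by $2/N^2+o(1)$, which is at most $3/N^2$ for large $l$.

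Call a cell *large* if its intersection with $\mathcal W$ has mass at least $N^{-3}$. Suppose that $(i,j)$ and $(i',j')$ are both large, with $i<i'$ and $j>j'$. For $l\ge6\ln N/\gamma^2$, Lemma E.2 gives $y\in\mathcal W$ in the first cell and $z$ in the second with $\mathsf L(y,z)\ge r-\gamma$. Since $j>j'$, we have $z\in C(y,w)$. Since $i<i'$, we have $z\succ_\sigma y$. This contradicts $y\in\mathcal W$.

The large cells therefore have distinct values of $i+j$, so there are fewer than $2N$ of them. The other cells contribute at most $1/N$ to $\mu(\mathcal W)$. By the Cauchy–Schwarz and Jensen inequalities,
$$
\mathbb E_w\mu(\mathcal W)\le\frac1N+\Big(2N\,\mathbb E_w\sum_{i,j}X_{ij}^2\Big)^{1/2}\le\frac1N+\sqrt{\frac6N}.
$$
Lemma B.1 now gives
$$
\liminf_{l\to\infty}P^{\rm arg}(\eta)\ge(r-\gamma)\Big(1-\frac1N-\sqrt{\frac6N}\Big).
$$
Let $N\to\infty$, $\gamma\to0$, and $t\to\eta$. ∎

## F Proof of Theorem 6.2

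**Upper bound.** Let $R$ be the tangent to the concave function $\Gamma$ at $\eta$. It is nondecreasing because $\eta\le1-1/K$. We claim that for every $a\in\mathcal Y$ and nonempty $C$, there is a distribution $Q_{a,C}$ on $C$ with
$$
\mathbb E_{z'\sim Q_{a,C}}\mathsf L(z',y)-\mathsf L(z,y)\le R(\mathsf L(a,y))\qquad\text{for all }y\in\mathcal Y,\ z\in C.\tag{6}
$$
By the minimax theorem, it suffices to satisfy (6) on average, for each joint law of $(y,z)$. Let $z'$ have the law of $z$ and be independent of $(y,z)$. Fix a position $i$. Let $p$ and $q$ be the laws of $y_i$ and $z_i$, and let $s=\mathbb P[y_i\ne a_i]$. Then
$$
\begin{aligned}
\mathbb P[z'_i\ne y_i]-\mathbb P[z_i\ne y_i]&\le\sum_j\big(\min\{p_j,q_j\}-p_jq_j\big)\le\sum_jp_j(1-p_j)\\
&\le1-(1-s)^2-\frac{s^2}{K-1}=\Gamma(s)\le R(s).
\end{aligned}
$$
The third inequality is Cauchy–Schwarz over the labels other than $a_i$. Averaging over $i$ proves the claim.

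The algorithm learns $\hat h$ as in Appendix E. At input $x$ with feasible set $C$, it samples from $Q_{\hat h_x(\mathcal Y),C}$. Apply (6) with $z=h_c(x)$. The expected excess error is at most $R(\mathbb EL_{\mathcal D}(\hat h))$, which is at most $\Gamma(\eta)+o(1)$ as $m\to\infty$.

**Lower bound.** Use $t$, $\mu$, and $h_w$ from Appendix E, and fix $N\ge2$. Draw $z_1,\dots,z_N\sim\mu$ independently of each other and of $w$. Set
$$
y=z_1,\qquad J=\{j:h_w(z_j)\le h_w(z_1)\},\qquad C=\{z_j:j\in J\}.
$$
Together with the ranking of $h_w$, this is an admissible triple.

Replace the $N$ scores by standard normal variables that are independent of each other and of the $z_j$. By Lemma E.1, this changes $\mathbb E\,\mathsf L(v(C),y)$ by $o(1)$ as $l\to\infty$, uniformly in $v$. After the replacement, $J$ is independent of the $z_j$, and $|J|$ is uniform on $[N]$. Given $J$, the set $C$ is a symmetric function of the i.i.d. variables $(z_j)_{j\in J}$. Since $v(C)$ is one of these variables,
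$$
\mathbb E[\mathsf L(v(C),z_1)\mid J]=\frac1{|J|}\sum_{j\in J}\mathbb E[\mathsf L(v(C),z_j)\mid J]\ge\Big(1-\frac1{|J|}\Big)\,\mathbb E\min_{i\ne j}\mathsf L(z_i,z_j).
$$
By the law of large numbers, the last expectation tends to $\Gamma(t)$. Lemma B.1 gives
$$
\liminf_{l\to\infty}P^{\rm loc}(\eta)\ge\Big(1-\frac{H_N}N\Big)\Gamma(t).
$$
Let $N\to\infty$ and $t\to\eta$. ∎

## G Summary of Notations

| Symbol | Meaning |
|---|---|
| $h_x$, $\sigma(C)$ | ranking given by $h$ at $x$; highest element of $C$ under $\sigma$ |
| $C_x$, $g_c$ | feasible set at $x$; model $g$ after verification |
| $\operatorname{opt}(\mathcal D)$ | best unconstrained error in $\mathcal H$ |
| $\mathcal E(g;\mathcal D,c)$ | excess error of $g_c$ over $\mathcal H_c$ |
| $P^{\rm arg}$, $P^{\rm loc}$ | price of ITV for argmax and local models |
| $\varphi(\sigma,\tau,y)$ | indicator that some label is above $y$ in $\sigma$ and below $y$ in $\tau$ |
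| $\Phi(p)$ | $\mathbb E\max_jp_j\xi_j$ |
| $V_K(\eta)$ | price in multi-class classification |
| $\Gamma(\eta)$ | $2\eta-K\eta^2/(K-1)$ |
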